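# Nearly linear inapproximability of scenario grouping for chance-constrained linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile bound of a chance-constrained program with $K$ scenarios can be tightened by grouping the scenarios. Deng, Jia, Ahmed, Lee and Shen showed that optimal grouping is $\mathcal{NP}$-hard once groups may contain three scenarios. We strengthen this to a nearly maximal gap, for linear programs with one inequality per scenario and coefficients in $\{0,\pm1\}$. For every fixed $\delta\in(0,1)$, it is $\mathcal{NP}$-hard to distinguish two kinds of instances. In the first, there are $K^{1-\delta}$ disjoint groups of value one, each with at most $K^\delta$ scenarios. In the second, every group of positive value contains a $1-o(1)$ fraction of all scenarios. Thus it is hard to find even two useful groups, of any size, when $K^{1-\delta}$ small ones exist. The result also holds for chance-constrained portfolio optimization with rational data in binary encoding. With the group size as a parameter, we prove a nearly linear gap under randomized reductions from W[1].

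**Key words:** chance-constrained programming; quantile bounds; scenario grouping; hardness of approximation; lossless expanders

## 1 Introduction

We study chance-constrained linear programs with $K$ equally likely scenarios and a single random inequality:

$$
v^*:=\min\Big\{c^\top x:\ \sum_{k=1}^K\mathbb I(a_k^\top x<r_k)\le K',\ x\in\mathcal X\Big\}. \tag{1}
$$

Here $K'=\lfloor\epsilon K\rfloor$ for a risk level $\epsilon$, and $\mathcal X=\mathbb R^d_+$ unless stated otherwise. The *value* of a group of scenarios is the minimum cost of satisfying all of them. Among any $K'+1$ disjoint groups, a feasible solution satisfies at least one completely. The smallest of their values is therefore a lower bound on $v^*$.

Deng et al. [2020] introduced the problem QGP of maximizing this bound over groups of at most $P$ scenarios. They solved it by matching for $P=2$, and their Theorem 1 states that it is $\mathcal{NP}$-hard for $P\ge3$. That theorem leaves room for two natural compromises. An algorithm might use groups larger than $P$. It might also return fewer than $K'+1$ groups, and so certify the bound only at a smaller risk level.

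We show that in the worst case these compromises do not help, even in combination, when $P$ is part of the input. Suppose that an instance has $K^{1-\delta}$ disjoint groups of value one and size at most $K^\delta$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm can always find two disjoint groups of positive value (Theorem 1 and Corollary 1). Finding one such group is trivial, because we can take all scenarios.

Some growth of $P$ is necessary for this conclusion, since for fixed $P$ a greedy algorithm loses only a factor $P$ in the number of groups. That algorithm enumerates $K^{O(P)}$ groups. We show that a nearly linear loss returns if the running time must be $f(P)$ times a fixed polynomial, assuming that W[1] has no randomized fixed-parameter algorithms (Theorem 2).

Section 2 fixes notation and reviews related work. Section 3 proves the main theorem and derives its consequences. Section 4 treats small groups, and Section 5 concludes.

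## 2 Preliminaries and Literature on Grouping and Packing

### 2.1 Group values and single-row instances

Write $[K]=\{1,\dots,K\}$. Logarithms are binary. For a nonempty group $S\subseteq[K]$, let

$$
\phi(S):=\min\{c^\top x:\ a_k^\top x\ge r_k\ \ \forall k\in S,\ x\in\mathcal X\}.
$$

With $q=K'+1$, the optimal value of QGP is

$$
Q(q,P):=\max\Big\{\min_{i\in[q]}\phi(S_i):\ S_1,\dots,S_q\text{ disjoint},\ 1\le|S_i|\le P\Big\}.
$$

As in Definition 1 of Deng et al. [2020], the total number of groups is not prescribed, so unused scenarios can form singletons.

A matrix $B\in\{0,\pm1\}^{m\times K}$ with columns $b_1,\dots,b_K$ defines what we call a *single-row instance*. Its variables are $x=(x_0,x^+,x^-)\in\mathbb R_+^{1+2m}$, its objective is $x_0$, and scenario $k$ requires

$$
x_0+b_k^\top(x^+-x^-)\ge1. \tag{2}
$$

**Lemma 1** *In a single-row instance, $\phi(S)=1$ if $Bw=0$ has a nonzero solution $w\ge0$ supported in $S$. Otherwise $\phi(S)=0$.*

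**Proof:** The point $(1,0,0)$ satisfies every scenario, so $0\le\phi(S)\le1$. If $w$ exists, summing (2) with weights $w_k$ gives $x_0\ge1$. Otherwise, Gordan's theorem of the alternative gives $z$ with $b_k^\top z>0$ for all $k\in S$. After scaling $z$, we can take $x_0=0$ and $x^+-x^-=z$. □

In particular, if $Q(K'+1,P)=1$, then the grouping bound equals $v^*$.

### 2.2 Literature on grouping and packing

Quantile bounds and grouped relaxations appear in Song et al. [2014] and Ahmed et al. [2017]. Roland et al. [2023] refine and merge groups adaptively. The closest result to ours is the theorem of Deng et al. [2020]. Its reduction assigns the values zero and one to groups directly, and it separates $q$ useful groups from at most $q-1$.

When all useful groups are listed, finding many disjoint ones is set packing. For sets of size at most $P$, Hajiaghayi and Mittal [2026] show that the best ratio is $(1/4+o(1))P$ unless $\mathcal{NP}\subseteq\mathcal{BPP}$. For sets of any size on $K$ elements, a ratio of $O(\sqrt K)$ is achievable [Halldórsson et al., 2000]. Our gap therefore cannot come from a polynomial list of useful groups.

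The groups of value one in Lemma 1 are the sets of columns whose convex hull contains the origin. The largest number of disjoint such sets is the Tverberg depth of the origin. Teng [1991] proved the corresponding decision problem $\mathcal{NP}$-complete.

A related literature concerns one sparse solution, one small infeasible subsystem, or one small set of violated constraints [Arora et al., 1997, Amaldi and Kann, 1998, Amaldi et al., 2003]. For binary codes of length $N$, Song recently proved that the nearest codeword problem is hard within $N^{1-\delta}$ [see Gao, 2026]. Our task has an additional requirement: almost linearly many sparse solutions must have disjoint supports in the same system. Taking many copies of a hard system does not achieve this gap, because it also multiplies the number of scenarios. The lifting in Section 3.2 meets this requirement.

Several ingredients of the proof are borrowed.

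- We use the local distributions of Sherali and Adams [1990]. Restricting their supports is related to the list assignments of Barto and Kozik [2022].
- Our trees follow the pattern of hash trees [Merkle, 1987], and their two-level use follows proof composition [Arora and Safra, 1998].
- The hash functions are the expanders of Guruswami et al. [2009], whose linear version was noted by Cheraghchi [2010]. Lemma 2 is a form of the connection between expanders and lossless condensers [Ta-Shma et al., 2007].
- The lifting updates a register with arbitrary initial content, an idea familiar from catalytic computation [Buhrman et al., 2014].
- Spreading a support through an expander or disperser, as in our last step, goes back to Alon et al. [1992a] and Umans [1999].

## 3 Hardness of Optimization-based Scenario Grouping

We first state the gap version of QGP.

**Definition 1** `Gap-QGP`$(\delta,\kappa)$: *Given a single-row instance with $K^\kappa\ge2$, distinguish the following cases.*

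- *Yes: there are at least $K^{1-\delta}$ disjoint groups of value one, each of size at most $K^\delta$.*
- *No: every group that omits at least $K^{1-\kappa}$ scenarios has value zero.*

**Theorem 1** *For every $\delta\in(0,1)$, there is $\kappa>0$ such that* `Gap-QGP`$(\delta,\kappa)$ *is $\mathcal{NP}$-hard under deterministic polynomial-time reductions.*

Of two disjoint groups, one omits at least $K/2\ge K^{1-\kappa}$ scenarios. Hence the same instances separate $Q(q,P)=1$ from $Q(q,P)=0$ for all $2\le q\le K^{1-\delta}$ and all $P\ge K^\delta$.

In Section 3.1, we construct a linear system whose nonnegative solutions must spread over many values when a given constraint problem is unsatisfiable. In Section 3.2, we lift it to a system with a large group of translation symmetries. In Section 3.3, we extend the spreading to almost every variable and complete the proof.

### 3.1 Constraint networks and local solutions

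A *network* consists of a set $V$ of at least two nodes, an explicitly listed alphabet $\Sigma$, and constraints on at most three nodes each, given by tables. A *view* is a set $U\subseteq V$ with $|U|\le4$. An assignment $\alpha\in\Sigma^U$ is *valid* if it satisfies every constraint whose nodes all lie in $U$.

Introduce a variable $\mu(U,\alpha)$ for every view and valid assignment. The empty view has a single variable, $\mu(\emptyset)$. For every view $U$, node $v\in U$, and valid assignment $\alpha$ on $U\setminus\{v\}$, impose

$$
\mu(U\setminus\{v\},\alpha)=\sum_{\alpha'\text{ valid on }U,\ \alpha'\text{ extends }\alpha}\mu(U,\alpha'). \tag{3}
$$

A nonnegative solution with $\mu(\emptyset)=0$ vanishes identically. A nonnegative solution with $\mu(\emptyset)=1$ is called a *local solution*. It gives consistent probability distributions on the views.

We write $Y_v$ for the random value of node $v$. Any event involving at most four nodes has a well-defined probability. We never assume a joint distribution on all nodes.

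**Proposition 1** *Fix integers $a\ge2$ and $M_0$. Consider networks whose alphabet is an $\mathbb F_2$-vector space of size $M\ge M_0$, with $|V|\le M^{1/a}$. It is $\mathcal{NP}$-hard to distinguish the following cases.*

*(A) Some assignment satisfies all constraints.*

*(B) In every local solution, some $Y_v$ takes at least $M^{1-1/a}$ values with positive probability.*

We prepare the proof with two lemmas. For a positive integer $L$, call a family of maps $H_s:\Omega\to\Sigma$, $s\in[T]$, *$(L,\eta)$-lossless* if

$$
\mathbb E_s|H_s(A)|\ge(1-\eta)|A|\qquad\text{for all }A\subseteq\Omega\text{ with }|A|\le L,
$$

where $s$ is uniform.

**Lemma 2** *Suppose that the family is $(L,\eta)$-lossless and that a random element $Z$ of $\Omega$ takes at most $L$ values. Then there are maps $g_s:\Sigma\to\Omega$ with $\mathbb E_s\,\mathbb P\{g_s(H_s(Z))\ne Z\}\le\eta$.*

**Proof:** Order the values of $Z$ by their probabilities $\pi_1\ge\dots\ge\pi_l$, and put $\pi_{l+1}=0$. Let $A_i$ consist of the first $i$ values. Let $g_s$ return the earliest preimage in this order, whenever there is one. Exactly $|H_s(A_i)|$ elements of $A_i$ are then decoded correctly. The average probability of success is

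$$
\sum_{i=1}^l(\pi_i-\pi_{i+1})\,\mathbb E_s|H_s(A_i)|\ \ge\ (1-\eta)\sum_{i=1}^l(\pi_i-\pi_{i+1})\,i=1-\eta.\qquad\square
$$

Fix $L$ and $T$. Call a local solution *narrow* if every $Y_v$ takes fewer than $L/2$ values. Define the error of predicting $v$ from $u$ by

$$
\operatorname{err}(u,v):=\min_{f:\Sigma\to\Sigma}\mathbb P\{Y_v\ne f(Y_u)\}.
$$

Composing predictors in the view $\{u,v,v'\}$ gives

$$
\operatorname{err}(u,v')\le\operatorname{err}(u,v)+\operatorname{err}(v,v'). \tag{4}
$$

A *gate* is a new node constrained to equal a given function of at most two existing nodes. Adding gates preserves satisfiability.

A *$\nu$-ary merger with error $\theta$* is a collection of gates built on inputs $u_1,\dots,u_\nu$, with designated outputs $v_1,\dots,v_T$. We require that every narrow local solution of any network containing these gates satisfy

$$
\mathbb E_s\operatorname{err}(v_s,u_i)\le\theta\qquad\forall i\in[\nu].
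$$

Mergers can be stacked into a *tree* of depth $D$ on $\nu^D$ leaves, with roots indexed by $[T]^D$. For $D=0$, the leaf is the only root. For $D\ge1$, split the leaves into $\nu$ equal blocks and build a tree of depth $D-1$ on each. For every $\sigma\in[T]^{D-1}$, apply a merger to the $\nu$ roots with index $\sigma$. Its output $v_s$ is the new root with index $(\sigma,s)$. If $\nu\le T$, the number of mergers is

$$
\sum_{j=1}^D\nu^{D-j}T^{j-1}\le DT^{D-1}. \tag{5}
$$

**Lemma 3** *(a) If $H_s:\Sigma^2\to\Sigma$ is $(L,\eta)$-lossless and $\eta\le1/2$, then the gates $v_s=H_s(u_1,u_2)$ form a binary merger with error $\eta$.*

*(b) In a tree of depth $D$ built from mergers with error $\theta$, every narrow local solution satisfies $\mathbb E_\rho\operatorname{err}(\rho,u)\le D\theta$ for each leaf $u$, where $\rho$ is a uniform root.*

*(c) Suppose also that the network contains a nonempty list of binary constraints on the leaves and has a narrow local solution. Then some assignment to the leaves violates at most a fraction $2D\theta$ of these constraints.*

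**Proof:** (a) Let $Z=(Y_{u_1},Y_{u_2})$. If the support of $Z$ contained a set $A$ of size $L$, some $s$ would have $|H_s(A)|\ge L/2$. Since $H_s(A)$ lies in the support of $Y_{v_s}$, this contradicts narrowness. Thus Lemma 2 applies to $Z$, and the two coordinates of $g_s$ are the required predictors.

(b) Apply (4) at each level and average over the indices.

(c) Let $f_{\rho,u}$ attain $\operatorname{err}(\rho,u)$. Choose a uniform root $\rho$, sample $y$ from the distribution of $Y_\rho$, and assign $f_{\rho,u}(y)$ to every leaf $u$. A constraint on $u,v$ holds with probability one in the view $\{\rho,u,v\}$. Given $\rho$, our assignment therefore violates it with probability at most $\operatorname{err}(\rho,u)+\operatorname{err}(\rho,v)$. By (b), the expected fraction of violated constraints is at most $2D\theta$. □

With the explicit maps used below, a binary tree on all variables would have superpolynomial size. We therefore use small binary trees to build mergers of logarithmic arity. We need two published results.

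- **PCP theorem** [Arora et al., 1998, Dinur, 2007]. There are a constant $\gamma>0$ and a fixed alphabet $\Sigma_0$ for which it is $\mathcal{NP}$-hard to distinguish satisfiable systems of binary constraints from systems in which every assignment violates at least a fraction $\gamma$ of the constraints.
- **Explicit expanders** [Guruswami et al., 2009, Theorem 3.3]. Let $E$ be irreducible of degree $N$ over $\mathbb F_T$, and let $h,r$ be positive integers. Identify $\mathbb F_T^N$ with the polynomials of degree less than $N$. For $s\in\mathbb F_T$, put
$$
H_s(f):=\big((f^{h^i}\bmod E)(s)\big)_{i=0}^{r-1}\in\mathbb F_T^r. \tag{6}
$$
Then $\sum_s|H_s(A)|\ge\big(T-(N-1)(h-1)r\big)|A|$ whenever $|A|\le h^r$.

In characteristic two, the fields and irreducible polynomials can be constructed in deterministic polynomial time [Shoup, 1990]. When $T$ and $h$ are powers of two, the maps (6) are additive.

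**Proof of Proposition 1:** We choose the parameters, build a merger of large arity, validate the reduction, and bound its size.

*(i) Parameter choice.* Take an instance from the PCP theorem with $n$ variables. By adding unconstrained variables, assume that $n$ is sufficiently large in terms of $a,M_0,\gamma,\Sigma_0$. Let $p=2^\lambda$ satisfy $\log n\le p<2\log n$, and set

$$
D=\Big\lceil\frac{\log n}{\lambda}\Big\rceil,\qquad r=2aD,\qquad h=p^{7a},\qquad T=p^{7(a+1)}.
$$

For large $n$, we have $\lambda\le D\le r\le p$, $p\ge8$, and $2/p<\gamma$. Let $\Sigma=\mathbb F_T^r$, $M=T^r$, and $L=h^r=M^{a/(a+1)}$.

Apply (6) with $N=pr$. Since $pr^2h/T\le p^{-4}$, we obtain an $(L,\eta)$-lossless family $H_s:\Sigma^p\to\Sigma$ with $\eta=p^{-4}$. By additivity, we can write

$$
H_s(y_1,\dots,y_p)=\sum_{i=1}^pH_{s,i}(y_i).
$$

Setting all but two arguments to zero gives an $(L,\eta)$-lossless family on $\Sigma^2$.

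*(ii) Merger construction.* On inputs $u_1,\dots,u_p$, build a binary tree of depth $\lambda$ using Lemma 3(a). For each $s$, also add the gates

$$
z_{s,1}=H_{s,1}(u_1),\qquad z_{s,i}=z_{s,i-1}+H_{s,i}(u_i)\quad(2\le i\le p).
$$

The outputs are $v_s=z_{s,p}$. By (5), there are at most $\lambda T^\lambda+pT\le2pT^\lambda$ gates. We claim that they form a merger with error $p^{-2}$.

Fix a narrow local solution. By Lemma 3(b), some root $\rho$ of the binary tree satisfies

$$
\sum_{i=1}^p\operatorname{err}(\rho,u_i)\le p\lambda\eta.
$$

Let $f_i$ attain $\operatorname{err}(\rho,u_i)$, and put $Z_i=f_i(Y_\rho)$. The vector $Z=(Z_1,\dots,Z_p)$ is a function of $Y_\rho$, so it takes fewer than $L$ values. Let $g_s$ be its decoders from Lemma 2.

Consider the probability that $Y_{z_{s,i}}\ne\sum_{j\le i}H_{s,j}(Z_j)$. For $i=1$, it is at most $\operatorname{err}(\rho,u_1)$. A union bound in the view $\{\rho,z_{s,i-1},u_i,z_{s,i}\}$ shows that it grows by at most $\operatorname{err}(\rho,u_i)$ at step $i$. Hence

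$$
\mathbb P\{Y_{v_s}\ne H_s(Z)\}\le p\lambda\eta.
$$

In the view $\{\rho,v_s,u_i\}$, coordinate $i$ of $g_s(Y_{v_s})$ equals $Y_{u_i}$ unless

$$
Y_{v_s}\ne H_s(Z),\qquad g_s(H_s(Z))\ne Z,\qquad\text{or}\qquad Z_i\ne Y_{u_i}.
$$

Thus $\mathbb E_s\operatorname{err}(v_s,u_i)\le(2p\lambda+1)\eta\le p^{-2}$, as claimed.

*(iii) Reduction validation.* Pad the instance to $p^D$ variables. Embed $\Sigma_0$ in $\Sigma$, keeping the same allowed pairs in every constraint. Build a tree of depth $D$ on the variables, using the mergers from (ii).

If the instance is satisfiable, so is the network. Conversely, suppose that the network has a narrow local solution. Lemma 3(c) gives an assignment violating at most a fraction $2Dp^{-2}\le2/p<\gamma$ of the original constraints. Replacing values outside $\Sigma_0$ by values in $\Sigma_0$ breaks no satisfied constraint.

In the negative case of the PCP theorem, every local solution therefore has a node with at least $L/2$ values. For large $M$, we have $L/2\ge M^{1-1/a}$.

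*(iv) Reduction size.* By (5),

$$
|V|\le p^D+2pD\,T^{D-1+\lambda}\le(1+2p^2)T^{2D-1}\le T^{2D}=M^{1/a}.
$$

Moreover, $M=(p^D)^{14a(a+1)}$ lies between $n$ and $(pn)^{14a(a+1)}$. All constraint tables can therefore be written in polynomial time. □

### 3.2 Lifting the network to a translation-invariant system

A satisfying assignment gives just one sparse solution of (3). In addition, the system can have about $M^4$ variables, while case (B) forces only about $M$ of them to be positive. We address both issues by attaching a register with $t$ cells and repeatedly adding node values to its cells. The initial content of the register is arbitrary, which produces many disjoint solutions. In case (B), some sequence of additions must spread the register over a large set.

Fix an integer $t\ge2$ and put $a=4t^2$. Take a network with $|V|\le M^{1/a}$ whose alphabet $\Sigma$ is an $\mathbb F_2$-vector space of size $M$. Let $G=\Sigma^t$. For $\beta\in\Sigma$, write $\beta e_j$ for the element of $G$ with $\beta$ in coordinate $j$ and zero elsewhere.

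Let $\mathcal W$ be the set of words of length at most $t^2$ over $V\times[t]$. We write $\omega(v,j)$ for the word $\omega$ followed by the letter $(v,j)$. Assume that $M$ is large in terms of $t$, so that

$$
|\mathcal W|\le(t|V|)^{t^2+1}\le t^{t^2+1}M^{1/2}\le M.
$$

The *lifted system* contains a copy $w_{\omega,y}$ of the variables and equations (3) for each $\omega\in\mathcal W$ and $y\in G$. The copies are linked by

$$
w_{\omega(v,j),\,y}(\emptyset)=\sum_{\beta\text{ valid on }\{v\}}w_{\omega,\,y-\beta e_j}(\{v\},\beta) \tag{7}
$$

for all $\omega(v,j)\in\mathcal W$ and $y\in G$.

This system is homogeneous, and its coefficients lie in $\{0,\pm1\}$. There are at most $|V|^4\le M$ views, each with at most $M^4$ assignments. Hence it has at most $M^{t+6}$ variables.

**Proposition 2** *In case (A), the lifted system has nonzero 0-1 solutions $w^\zeta$, $\zeta\in G$, with pairwise disjoint supports of size at most $|\mathcal W||V|^4\le M^2$. There are offsets $\tau_\omega\in G$ such that $w^\zeta_{\omega,y}$ vanishes unless $y=\zeta+\tau_\omega$.*

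*In case (B), every nonzero nonnegative solution has a word $\omega$ for which*

$$
A_\omega:=\{y\in G:\ w_{\omega,y}(\emptyset)>0\}
$$

*has at least $M^{t-1}$ elements.*

**Proof:** *(i) Disjoint solutions.* Let $\alpha^*$ satisfy the network. Give the empty word offset zero, and put $\tau_{\omega(v,j)}=\tau_\omega+\alpha^*(v)e_j$. Define

$$
w^\zeta_{\omega,y}(U,\alpha)=\mathbb I\big(y=\zeta+\tau_\omega\text{ and }\alpha=\alpha^*|_U\big).
$$

Equations (3) and (7) hold by substitution. The support has one variable for each word and view. Any of these variables determines $\zeta=y-\tau_\omega$, so the supports are disjoint.

*(ii) One step of growth.* Assume (B), and let $w\ge0$ be a nonzero solution. Summing (7) over $y$ and using (3) shows that $\sum_yw_{\omega,y}(\emptyset)$ does not depend on $\omega$. If this sum were zero, then $w$ would vanish. Thus every $A_\omega$ is nonempty.

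Fix a word $\omega$ of length less than $t^2$. For $y\in A_\omega$, the vector $w_{\omega,y}/w_{\omega,y}(\emptyset)$ is a local solution. By (B), there is a node $v(y)$ such that $w_{\omega,y}(\{v(y)\},\beta)>0$ for at least $M^{1-1/a}$ values $\beta$.

The inequality of Loomis and Whitney [1949] states that every $A\subseteq\Sigma^t$ satisfies

$$
|A|^{t-1}\le\prod_{j=1}^t|A^{(j)}|,
$$

where $A^{(j)}$ is the projection of $A$ that deletes coordinate $j$. Hence, for some $j$, the set $A_\omega$ meets at least $|A_\omega|^{1-1/t}$ of the disjoint lines $\{y+\beta e_j:\beta\in\Sigma\}$.

Choose one point of $A_\omega$ on each of these lines. At least a fraction $1/|V|$ of the chosen points have the same node $v(y)=v$. By (7), each of them contributes at least $M^{1-1/a}$ points of its own line to $A_{\omega(v,j)}$. Therefore

$$
|A_{\omega(v,j)}|\ge|A_\omega|^{1-1/t}M^{1-2/a}. \tag{8}
$$

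*(iii) Iteration.* Start from the empty word and apply (8) $t^2$ times. We reach a word $\omega$ with

$$
\log_M|A_\omega|\ge\Big(1-\frac2a\Big)\sum_{i=0}^{t^2-1}\Big(1-\frac1t\Big)^i\ge t\Big(1-\frac2a\Big)(1-e^{-t})\ge t-1.
$$

The last inequality uses $2/a\le1/(2t)$ and $e^{-t}\le1/(2t)$. □

### 3.3 Completing the reduction

**Proof of Theorem 1:** Fix an integer $t\ge18/\delta$, and put $a=4t^2$ and $\kappa=1/(t+8)$. Take a network from Proposition 1, with $M$ sufficiently large in terms of $t$, and form its lifted system.

*(i) A small spreading set.* We use the powering construction of Alon et al. [1992b]. Identify $G$ with $\mathbb F_2^\ell$, where $\ell=t\log M\le M$. Choose $u,u'$ independently and uniformly in the field with $M^2$ elements, and put

$$
g=\big(\operatorname{Tr}(u^iu')\big)_{i=0}^{\ell-1}\in G,
$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $\Gamma$ be the set of possible values of $g$, so that $|\Gamma|\le M^4$.

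For a nontrivial character $\chi$ of $G$, we have $\chi(g)=(-1)^{\operatorname{Tr}(f(u)u')}$ with $f$ a nonzero polynomial of degree less than $\ell$. Consequently,

$$
0\le\mathbb E\chi(g)=\mathbb P\{f(u)=0\}\le\ell/M^2\le1/M.
$$

Let $A\subseteq G$ have density $d_A\ge1/M$, and let $C=G\setminus(A+\Gamma)$ have density $d_C$. Take $y$ uniform in $G$ and independent of $g$. Fourier expansion, Cauchy–Schwarz and Parseval's identity give

$$
0=\mathbb P\{y\in A,\ y+g\in C\}\ge d_Ad_C-\frac1M\sqrt{d_Ad_C}.
$$

Thus $d_Ad_C\le M^{-2}$, and so $d_C\le1/M$. In other words,

$$
|A|\ge M^{t-1}\quad\Longrightarrow\quad|G\setminus(A+\Gamma)|\le M^{t-1}. \tag{9}
$$

*(ii) Instance construction.* Add to the lifted system the variables $o_{i,y}$, for $i\in[M^7]$ and $y\in G$, with the equations

$$
o_{i,y}=\sum_{\omega\in\mathcal W}\sum_{g\in\Gamma}w_{\omega,\,y-g}(\emptyset). \tag{10}
$$

The variables in each equation are distinct, so the coefficient matrix $B$ of the whole system has entries in $\{0,\pm1\}$. Output the single-row instance of $B$. It has one scenario for each variable, and therefore

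$$
M^{t+7}\le K\le M^{t+7}+M^{t+6}\le M^{t+8}.
$$

The construction takes polynomial time because $t$ is fixed. For large $M$, we also have $2\le K^\kappa<M/2$.

*(iii) The Yes case.* Assume (A), and extend each $w^\zeta$ by (10). Let

$$
\Delta=\{\tau_\omega+g:\ \omega\in\mathcal W,\ g\in\Gamma\},\qquad|\Delta|\le M^5.
$$

In this extension, $o_{i,y}$ vanishes unless $y\in\zeta+\Delta$. Its support $S_\zeta$ therefore has size at most $M^2+M^{12}\le M^{13}$. Lemma 1 gives $\phi(S_\zeta)=1$.

For $\zeta\ne\zeta'$, the groups $S_\zeta$ and $S_{\zeta'}$ are disjoint unless $\zeta-\zeta'\in\Delta-\Delta$. Since $|\Delta-\Delta|\le M^{10}$, a greedy choice gives at least $M^{t-10}$ disjoint groups. Finally,

$$
M^{13}\le K^{13/(t+7)}\le K^\delta,\qquad M^{t-10}\ge K^{1-18/(t+8)}\ge K^{1-\delta}.
$$

*(iv) The No case.* Assume (B), and let $\phi(S)>0$. By Lemma 1, $S$ contains the support of a nonzero nonnegative solution $(w,o)$. Equations (10) imply $w\ne0$, so Proposition 2 gives a word with $|A_\omega|\ge M^{t-1}$.

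All terms in (10) are nonnegative. Hence $o_{i,y}>0$ whenever $y\in A_\omega+\Gamma$. By (9), at most $M^{t+6}$ of the $o$-variables vanish. There are at most $M^{t+6}$ other variables, so

$$
K-|S|\le2M^{t+6}\le2K/M<K^{1-\kappa}.\qquad\square
$$

### 3.4 Consequences for approximation and portfolio optimization

**Corollary 1** *Fix $\delta\in(0,1)$ and assume $\mathcal P\ne\mathcal{NP}$. On single-row instances, no polynomial-time algorithm achieves either of the following, even if it may return groups of any size.*

*(a) It returns two disjoint groups of positive value whenever there are at least $K^{1-\delta}$ disjoint groups of value one and size at most $K^\delta$.*

*(b) Given $q$ and $P$ with $Q(q,P)>0$, it returns at least $q/K^{1-\delta}$ disjoint groups of positive value.*

**Proof:** Run the algorithm in (a) for its polynomial time bound, and check its output by linear programming. It succeeds in the Yes case of Theorem 1 and cannot succeed in the No case. For (b), apply Theorem 1 with $\delta/2$, and take $q=\lceil K^{1-\delta/2}\rceil$ and $P=\lfloor K^{\delta/2}\rfloor$. In the Yes case, the algorithm must again return at least two groups. □

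The single group $[K]$ achieves the guarantee in (b) with $K$ in place of $K^{1-\delta}$, so the exponent is optimal. In geometric terms, given $K$ integer points in unrestricted dimension, with repetitions allowed, it is $\mathcal{NP}$-hard to distinguish Tverberg depth at most one from Tverberg depth at least $K^{1-\delta}$.

Deng et al. [2020, Section 5.1] test grouping on a portfolio model. It is the case of (1) in which $\mathcal X$ is the unit simplex and all scenarios have the same target return. Their instances use the target $1.1$ and return rates in $[0.8,1.5]$.

**Corollary 2** *Theorem 1 and Corollary 1 hold for this portfolio model, with costs in $\{0,1\}$, target return $1.1$, and rational return rates in $[0.9,1.2]$ encoded in binary.*

**Proof:** Given $B\in\{0,\pm1\}^{m\times K}$, let $\vartheta=1/(m\cdot m!)$. Use the portfolio $x=(x_0,x^+,x^-)$, the objective $x_0$, and the returns

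$$
a_k=1.1\cdot\mathbf 1+0.1\cdot(0,\ b_k-\vartheta\mathbf 1,\ -b_k-\vartheta\mathbf 1).
$$

On the simplex, scenario $k$ reads $b_k^\top(x^+-x^-)\ge\vartheta(1-x_0)$. We show that every nonempty group $S$ has the same value as in Lemma 1.

The portfolio with $x_0=1$ is always feasible. If $Bw=0$ has a nonzero nonnegative solution supported in $S$, summing the inequalities with weights $w_k$ forces $x_0=1$.

Otherwise, the system $b_k^\top z\ge1$, $k\in S$, is feasible. Cramer's rule on a minimal face gives a solution with $\|z\|_\infty\le m!$, and hence $0<\|z\|_1\le1/\vartheta$. The positive and negative parts of $z/\|z\|_1$ form a feasible portfolio with $x_0=0$. □

## 4 Scenario Grouping with Small Groups

The groups in Theorem 1 grow with $K$. We now consider fixed $P$, and then $P$ as a parameter.

### 4.1 Fixed group size

The next proposition uses standard arguments. It recovers the theorem of Deng et al. [2020] within single-row instances, and it shows why Theorem 1 cannot hold with groups of fixed size.

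**Proposition 3** *Fix $P\ge3$.*

*(a) On single-row instances, it is $\mathcal{NP}$-hard to distinguish $Q(q,P)=1$ from $Q(q,K)=0$.*

*(b) For any program (1) whose group subproblems are polynomial-time solvable, one can find in polynomial time at least $q/P$ disjoint groups of size at most $P$ and value at least $Q(q,P)$.*

**Proof:** (a) It is $\mathcal{NP}$-complete to decide whether the edges of a tripartite graph can be partitioned into triangles [Colbourn, 1984]. Take such a graph with $K=3q$ edges, orient the edges cyclically between the three parts, and let $B$ be the node-arc incidence matrix. By Lemma 1, a group has value one exactly when it contains a directed cycle. Every directed cycle has at least three arcs, and every triangle is directed. Thus $q$ disjoint groups of value one exist exactly when the triangle partition exists, and they then have size three.

(b) Scan all groups of size at most $P$ in nonincreasing order of value, keeping each group that is disjoint from those already kept. Each of the $q$ groups in an optimal solution meets a kept group of value at least $Q(q,P)$. A kept group meets at most $P$ of them. Hence the first $\lceil q/P\rceil$ kept groups have the required value. □

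### 4.2 Group size as a parameter

The algorithm in Proposition 3(b) has an exponent that grows with $P$. Removing this dependence brings back a nearly linear gap.

**Theorem 2** *Fix $\delta\in(0,1)$. On single-row instances with parameter $P$, it is W[1]-hard under randomized fixed-parameter reductions to distinguish the following cases.*

- *There are at least $K^{1-\delta}$ disjoint groups of value one and size at most $P$.*
- *Every group of size at most $K^{1-\delta}$ has value zero. In particular, there are fewer than $K^\delta$ disjoint groups of positive value.*

**Proof:** Fix $t\ge18/\delta$ and $a=4t^2$. We reduce from the problem of finding a clique of size $p_0\ge2$ in a graph with $n$ vertices, which is W[1]-complete [Downey and Fellows, 1995]. Let $p$ be the least power of two with $p\ge p_0$, and put

$$
\eta=\frac1{4p^3},\qquad T=\frac{6a}{\eta}.
$$

Let $M$ be the least power of $2^{2a}$ that is at least $n$, $2^{T+2}$, $(2pT^{\log p})^a$, and the constant required in Section 3.2. Let $\Sigma$ be an $\mathbb F_2$-vector space of size $M$, and put $L=M^{1-1/(2a)}$.

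*(i) Random maps.* Choose $T$ independent uniformly random maps $H_s:\Sigma^2\to\Sigma$. Fix a set $A$ of size $i\le L$, and reveal its $iT$ images one at a time. Conditionally on the past, each image repeats an earlier image under the same map with probability at most $L/M$. The probability of more than $\eta iT$ repetitions is therefore at most $2^{iT}(L/M)^{\eta iT}$. By a union bound, the family fails to be $(L,\eta)$-lossless with probability at most

$$
\sum_{i\ge1}\big(M^2\,2^TM^{-\eta T/(2a)}\big)^i=\sum_{i\ge1}(2^T/M)^i\le\frac13.
$$

*(ii) Network construction.* Embed the vertices of the graph in $\Sigma$. Take $p$ leaves, and require every two of the first $p_0$ leaves to receive adjacent vertices. Build a binary tree on the leaves with the gates of Lemma 3(a). Then $|V|\le2pT^{\log p}\le M^{1/a}$.

A clique gives case (A) for every choice of the maps. Suppose that there is no clique and that the family is lossless. By Lemma 3(c), a narrow local solution would give an assignment violating at most a fraction $2\eta\log p<p^{-2}$ of the adjacency constraints. There are fewer than $p^2$ such constraints, so the assignment would describe a clique. Thus no narrow local solution exists. Since $L/2\ge M^{1-1/a}$, case (B) holds.

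*(iii) Lifting.* Output the single-row instance of the lifted system, without the variables in (10). Then $K\le M^{t+6}$. Set $P=|\mathcal W||V|^4$, which depends only on $p_0$ and $\delta$.

By Proposition 2 and Lemma 1, case (A) gives $M^t\ge K^{1-\delta}$ disjoint groups of value one and size at most $P$. In case (B), every group of positive value has at least $M^{t-1}>K^{1-\delta}$ scenarios. The running time is polynomial in $M$, and $M$ is at most $n$ times a computable function of $p_0$. □

## 5 Conclusion

We showed that optimal scenario grouping is $\mathcal{NP}$-hard with a gap of one useful group against $K^{1-\delta}$ useful groups. The gap holds for linear programs with one inequality per scenario, and it persists when the algorithm may use groups of any size. Up to a factor $K^\delta$, no polynomial-time method can guarantee more useful groups than the method that puts all scenarios together, unless $\mathcal P=\mathcal{NP}$.

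These are worst-case results in growing dimension. They do not conflict with the good computational performance reported by Deng et al. [2020]. Two questions remain: whether the reduction in Theorem 2 can be made deterministic, and what guarantees are possible when the scenarios are sampled from a well-conditioned distribution.
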